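# Pure Exploration with Anonymous Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification on a known feedback graph when the feedback is anonymous: the learner receives the rewards carried by the activated edges, but is not told which vertex produced which reward. With labelled feedback, the sample complexity scales as $\Delta^{-2}$ in the minimum gap on every observable graph. We show that without labels the exponent becomes an invariant of the graph, and we determine all its possible values. Either some instance is unidentifiable, or the worst-case characteristic time is of order $\Delta^{-2\kappa(G)}$. The exponents $2\kappa(G)$ that occur are exactly $2$, $4$ and all rational numbers $\ge 6$. We also characterize the identifiable graphs and those with exponent $2$, and prove the sharp bound $2\kappa(G)\le 4d+2$, where $d$ is the nullity of an incidence matrix of the graph. Finally, we give an algorithm that matches the lower bound on every instance, up to a graph-dependent constant and an iterated logarithm.

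## 1 INTRODUCTION

A feedback graph specifies which rewards a learner sees when it chooses an action (Mannor and Shamir, 2011). For adversarial regret minimization, Alon et al. (2015) showed that the graph selects one of three rates: $\sqrt T$, $T^{2/3}$ or $T$. Pure exploration has so far shown no such variety. Chen et al. (2024) determined the PAC complexity of disjoint cliques, and Russo, Song and Pacchiano (2025) found the characteristic time of a general stochastic graph. In both works the graph affects only the factor in front of the inverse squared gap.

Russo et al. also study an *uninformed* learner, which is not told which edges were activated. For continuous rewards they find that this costs nothing. The reason is that the observation is still a vector indexed by the vertices, so its nonzero coordinates give the activated edges away. This suggests a question: *what happens if the coordinates are shuffled, so that the learner really cannot tell which edges were activated?* Such feedback arises when a vertex forwards its neighbours' reports with the names removed.

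The closest results concern unlabelled samples from one population. For mixtures of $n$ components, Heinrich and Kahn (2018) and Wu and Yang (2020) show that accuracy $\epsilon$ takes order $\epsilon^{-(4n-2)}$ samples. Hundrieser et al. (2025) obtain $\epsilon^{-2n}$ for uniform weights. Ho and Nguyen (2016) relate mixture rates to the solvability of polynomial systems, and Bandeira et al. (2023) relate estimation under a group action to the degrees of invariants. In these works the exponent is an integer that records how many moment equations can be matched. A feedback graph produces many overlapping unlabelled samples, and the name of the best vertex has to be recovered from the overlaps. Within pure exploration, Du et al. (2021) treat feedback that is a linear image of the rewards, and Jain et al. (2026) compare two treatments from pooled counts. We know of no earlier work on anonymous feedback graphs.

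We classify the rates in this model completely. We first reduce the characteristic time to a distance between power sums (Theorem 1). We then show that every identifiable graph has a well-defined exponent, and bound it sharply by a nullity (Theorem 2). Our main result is that the set of exponents is
$$\{2,4\}\cup\big(\mathbb Q\cap[6,\infty)\big)$$
(Theorem 3). For example, some graph has rate $\Delta^{-22/3}$, and no graph has rate $\Delta^{-5}$. Theorem 4 shows that these rates are achievable. All proofs are in the appendix.

## 2 PROBLEM SETTING

### 2.1 Graphs

Let $V=[K]$ with $K\ge2$, and let $G\in[0,1]^{K\times K}$ hold the activation probabilities of the edges. We assume throughout that $G$ is *observable*, meaning that it has no zero column. It is *deterministic* if its entries lie in $\{0,1\}$.

**Definition 1 (Pools and nullity).** A *pool* of a vertex $v$ is a nonempty set of the form $\{u:G_{v,u}=g\}$ with $g>0$. Let $H$ be the $0/1$ matrix whose rows are the indicator vectors of all pools of all vertices. We write $\mathcal N=\ker H\subseteq\mathbb R^K$ and $d(G)=\dim\mathcal N$.

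In a deterministic graph the pools are the nonempty out-neighbourhoods.

**Definition 2 (Separating graph).** $G$ is *separating* if no column of $H$ is the sum of a set of other columns.

**Example 1.** Take all activation probabilities equal to one. The bandit graph, the loopless clique and the loopy star have $d(G)=0$, so they are separating. The full feedback, revealing action and apple tasting graphs have the single pool $V$, so they are not.

### 2.2 Best Arm Identification with Anonymous Feedback

Rewards come from a known, nondegenerate, canonical one-parameter exponential family with an open parameter set. The means lie in a fixed compact interval of possible means, of positive length. After an affine change of the rewards this interval is $[0,1]$, so an instance is a vector $\mu\in[0,1]^K$. We assume that $\mu$ has a unique best vertex $a^\star(\mu)$, and write $\Delta_{\min}(\mu)$ for its lead over the second best.

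**Setting.** At time $t$ the learner chooses $V_t\in V$. Each vertex $u$ joins a set $E_t$ with probability $G_{V_t,u}$ and draws a reward $R_{t,u}$ with mean $\mu_u$, all independently. The learner observes only the multiset
$$O_t=\{\!\{R_{t,u}:u\in E_t\}\!\}.$$
Let $P_{v,\mu}$ be the law of $O_t$ when $V_t=v$. For continuous rewards, $O_t$ is equivalent to the observation vector of Russo et al. (2025) with its coordinates shuffled.

The learner knows $G$. Some knowledge of this kind is necessary, because permuting the columns of $G$ together with the coordinates of $\mu$ changes no $P_{v,\mu}$.

**Algorithm and objective.** An algorithm consists of a sampling rule, a stopping time $\tau$ and a recommendation $\hat a_\tau$. For $\delta\in(0,1/2)$, it is *$\delta$-PC* if $\mathbb P_\mu(\tau<\infty,\hat a_\tau\ne a^\star(\mu))\le\delta$ on every instance. The goal is to minimize $\mathbb E_\mu[\tau]$.

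**Notation.** Functions and powers act on vectors coordinatewise. Norms and distances are $\ell_\infty$, and the norm of a polynomial is that of its coefficient vector. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $G$, the reward family and the interval of means. They never depend on the instance, the gap or $\delta$.

## 3 SAMPLE COMPLEXITY LOWER BOUNDS

### 3.1 The Characteristic Time

The usual change of measure (Kaufmann et al., 2016, Lemma 1; Garivier and Kaufmann, 2016) shows that every $\delta$-PC algorithm satisfies $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$, where
$$T^\star(\mu)^{-1}=\sup_{\omega}\ \inf_{\lambda:\,a^\star(\lambda)\ne a^\star(\mu)}\ \sum_v\omega_v\,\mathrm{KL}(P_{v,\mu},P_{v,\lambda})$$
and $\omega$ ranges over distributions on $V$. Each likelihood here is a sum over all ways of assigning the observed rewards to vertices. Our first result replaces these divergences by the polynomial quantity
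$$D(x,y)=\max_{1\le j\le K}\|H(x^j-y^j)\|,$$
which compares the power sums of $x$ and $y$ over each pool.

**Theorem 1.** For all $x,y\in[0,1]^K$ we have $\sum_v\mathrm{KL}(P_{v,x},P_{v,y})\asymp D(x,y)^2$. Consequently $T^\star(\mu)\asymp\gamma(\mu)^{-2}$, where
$$\gamma(\mu)=\min\{D(\mu,y):y\in[0,1]^K,\ y_b\ge y_{a^\star(\mu)}\text{ for some }b\ne a^\star(\mu)\}.$$

The proof is in Appendix B.1. The learner is never told which pool a reward came from, but by Theorem 1 that information is worth at most a constant factor. Distinct activation probabilities act as labels.

### 3.2 Scaling with the Gap

For $\Delta\in(0,1]$ define the worst-case characteristic time
$$T_G(\Delta)=\sup\{T^\star(\mu):\Delta_{\min}(\mu)\ge\Delta\}.$$

**Theorem 2.** If $G$ is not separating, then $T_G(\Delta)=\infty$ for every $\Delta\in(0,1]$. If $G$ is separating, there is a rational number $\kappa(G)$ such that
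$$T_G(\Delta)\asymp\Delta^{-2\kappa(G)}.$$
Moreover:

1. If $d(G)=0$, then $\kappa(G)=1$.
2. If $d(G)\ge1$, then $2\le\kappa(G)\le2d(G)+1$.
3. For every $d\ge1$, some separating graph of nullity $d$ has $\kappa(G)=2d+1$.

The proof is in Appendix B.2.

**Discussion.** Anonymity preserves the rate $\Delta^{-2}$ exactly when $H$ has full column rank. Adding edges can hurt: the loopless clique has $\kappa=1$, and adding all its self-loops makes the best vertex unidentifiable.

The upper bound on $\kappa$ does not involve the sizes of the pools. Estimating the means of each pool separately, at the uniform-weight rate quoted in the introduction, would cost $\Delta^{-2(K-1)}$ on the loopless clique. Our bound comes from a moment comparison inequality (Lemma 2) in the style of Wu and Yang (2020), with the nullity in place of the number of atoms.

**Example 2 (The ring).** On a ring of $K\ge3$ vertices, let each vertex observe its two neighbours with probabilities $p$ and $1-p$. If $p\neq1/2$, all pools are singletons and $\kappa=1$. If $p=1/2$, or if both edges are deterministic, then $\mathcal N=\{w:w_{v+1}=-w_{v-1}\text{ for all }v\}$, which is nonzero exactly when $4$ divides $K$. In this case
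$$T_G(\Delta)\asymp\begin{cases}\Delta^{-2}&\text{if }4\nmid K,\\ \Delta^{-4}&\text{if }K=8,12,16,\dots,\\ \infty&\text{if }K=4.\end{cases}$$
For $K=4$, two columns of $H$ coincide. For $K=8,12,\dots$, Theorem 2 gives the lower bound. Lemma 3 gives the upper bound, since in its terminology $v$ has the copy $v+4$ and the two opposites $v\pm2$.

### 3.3 Which Exponents Occur

**Theorem 3.** As $G$ ranges over all separating graphs, the set of values of $\kappa(G)$ is exactly
$$\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).$$
Each of these values is attained by a deterministic graph with a self-loop at every vertex.

The proof is in Appendices B.3 and B.4.

**Discussion.** To see why the behaviour changes at $3$, think of $(x_u,y_u)$ as an oriented interval, where $x$ is the instance and $y$ is an alternative. The differences $x_u-y_u$ and $x_u^2-y_u^2$ encode its length and its midpoint, and can be prescribed almost freely. This lets us repair an approximate match of two moments to an exact one, which rules out $2<\kappa<3$.

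The third moment is determined by the first two, and it imposes geometric constraints. For instance, it can force a family of intervals to share an endpoint. We use this to encode a system of homogeneous polynomial equations in a graph, in the spirit of Mnëv's (1988) universality theorem. In the resulting hard instances the means are spread over a scale $\rho$, while the gap is a higher power of $\rho$. The ratio of these two scales makes the exponent fractional.

## 4 A MATCHING ALGORITHM

### 4.1 Estimation Procedure

To an observation $O$ attach the polynomial $\Pi_O(s,t)=\prod_{R\in O}(1+s+tR)$, which can be computed without labels. By independence, its expectation under $P_{v,x}$ is
$$\Pi_{v,x}(s,t)=\prod_{u\in V}\big(1+G_{v,u}(s+tx_u)\big).\tag{1}$$
Let $M(x)$ list the coefficients of $\Pi_{v,x}$ for all $v$. The coefficients of $\Pi_O$ have uniformly bounded second moments. Hence, for $\epsilon\le1$ and $\delta'\le1/2$, using $O(\epsilon^{-2}\ln(1/\delta'))$ pulls of each vertex, coordinatewise median-of-means estimates $M(\mu)$ within $\epsilon$ with probability at least $1-\delta'$ (see Lugosi and Mendelson, 2019).

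### 4.2 Sampling Rule, Stopping Rule and Guarantees

**Algorithm 1.** For $\ell=1,2,\dots$:

1. Pull all vertices equally often, and form a fresh estimate $\hat M$ with $\epsilon=2^{-\ell}$ and $\delta'=\delta/(4\ell^2)$.
2. Let $\mathcal C_\ell=\{y\in[0,1]^K:\|M(y)-\hat M\|\le2^{-\ell}\}$.
3. If $\mathcal C_\ell$ is nonempty and all its elements have the same unique best vertex, stop and return that vertex.

**Theorem 4.** Algorithm 1 is $\delta$-PC. On every instance with $T^\star(\mu)<\infty$,
$$\mathbb E_\mu[\tau]\lesssim T^\star(\mu)\Big(\ln\frac1\delta+\ln\ln\big(3+T^\star(\mu)\big)\Big).$$

The proof is in Appendix C. The algorithm needs to know neither the gap nor $\kappa(G)$.

## 5 CONCLUSIONS

Removing the labels from graph feedback turns the exponent of the gap into an invariant of the graph. It is the same for all one-parameter exponential families, and its possible values are $2$, $4$ and the rationals from $6$ on.

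Our results treat the graph as fixed. The constants depend on $K$ and on the distances between distinct activation probabilities, and we have not optimized them. The graphs built for Theorem 3 are large, and we make no claim that the stopping test of Algorithm 1 is computationally efficient. It remains open how large $\kappa(G)$ can be on $K$ vertices, and how hard it is to compute.

# Supplementary Material

## A Feedback Graph Properties

Call a pair $x,y\in[0,1]^K$ *$\Delta$-confusing, with best vertex $a$,* if $x_a\ge x_u+\Delta$ for all $u\ne a$, and $y_b\ge y_a$ for some $b\ne a$. Let
$$\psi(\Delta)=\min\{D(x,y):(x,y)\text{ is }\Delta\text{-confusing}\}.$$
Theorem 1 gives $T_G\asymp\psi^{-2}$, so Theorems 2 and 3 are statements about $\psi$.

**Lemma 1.** Let $x,y\in[0,1]^K$, let $f$ be a polynomial of degree $O(1)$, and let $c=O(1)$. Then
$$\operatorname{dist}(f(x)-f(y),\mathcal N)\lesssim\|f\|\,D(x,y),\qquad D(x,y)\lesssim\max_{j\le K}\operatorname{dist}\big((x-c)^j-(y-c)^j,\mathcal N\big).$$

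*Proof.* We have $\operatorname{dist}(w,\mathcal N)\asymp\|Hw\|$. By Newton's identities, every power sum over a pool is a polynomial in the first $K$ power sums, and polynomials are Lipschitz on bounded sets. This gives the first bound. For the second, expand $t^j$ in powers of $t-c$. ∎

**Lemma 2 (Moment comparison).** Let $d=d(G)$. For all $x,y\in[0,1]^K$ and $\varphi\in C^{2d+1}[0,1]$,
$$\operatorname{dist}(\varphi(x)-\varphi(y),\mathcal N)\lesssim\|\varphi\|_{C^{2d+1}}\,D(x,y).$$

*Proof.* Write $D=D(x,y)$ and assume $\|\varphi\|_{C^{2d+1}}=1$. Choose $B\subseteq V$ with $|B|=d$ such that the coordinate projection $\mathcal N\to\mathbb R^B$ is bijective. Then $\|w\|\lesssim\operatorname{dist}(w,\mathcal N)$ for every $w$ that vanishes on $B$. Let
$$Q(t)=\prod_{u\in B}(t-x_u)(t-y_u).$$
The vectors $Q(x)-Q(y)$ and $xQ(x)-yQ(y)$ vanish on $B$, so by Lemma 1 both are $O(D)$. Subtracting $x$ times the first from the second gives
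$$(x_u-y_u)\,Q(y_u)=O(D)\quad\text{for all }u.$$

Let $f$ be the Hermite interpolant of $\varphi$ at the $2d$ roots of $Q$, with $f=0$ if $d=0$. Then $\varphi=f+Qh$, where $h(t)$ is the divided difference of $\varphi$ at these roots and $t$. A divided difference of order $n$ is at most $\sup|\varphi^{(n)}|/n!$ in absolute value. Hence $\|f\|$, $\sup|h|$ and the Lipschitz constant of $h$ are all $O(1)$. It follows that
$$(Qh)(x_u)-(Qh)(y_u)=h(x_u)\big(Q(x_u)-Q(y_u)\big)+Q(y_u)\big(h(x_u)-h(y_u)\big)=O(D).$$
Lemma 1 applied to $f$ completes the proof. ∎

Say that $v'$ is a *copy* of $v$ if $w_{v'}=w_v$ for all $w\in\mathcal N$, and an *opposite* of $v$ if $w_{v'}=-w_v$ for all $w\in\mathcal N$.

**Lemma 3 (Ties).** Let $(x,y)$ be $\Delta$-confusing with best vertex $u$. Suppose that $u$ has a copy other than itself, and that every vertex has an opposite other than $u$. Then $\Delta^2\lesssim D(x,y)$.

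*Proof.* If $v'$ is a copy of $v$, Lemma 1 gives $x_v^j-y_v^j=x_{v'}^j-y_{v'}^j+O(D)$ for $j=1,2$. Therefore both
$$(x_v-y_v)(x_v+y_v-x_{v'}-y_{v'})\quad\text{and}\quad(x_v-y_v)(x_v-y_v-x_{v'}+y_{v'})$$
are $O(D)$. Adding them gives $(x_v-y_v)(x_v-x_{v'})=O(D)$. If $v'$ is an opposite of $v$, the same computation with $x_v$ and $y_v$ exchanged gives $(y_v-x_v)(y_v-x_{v'})=O(D)$.

If $x_u-y_u\ge\Delta/2$, apply the first estimate to $u$ and a copy $u'\ne u$. Otherwise take $b\ne u$ with $y_b\ge y_u>x_u-\Delta/2$. Then $y_b-x_v\ge\Delta/2$ for every $v\ne u$, and we apply the second estimate to $b$ and an opposite $b'\ne u$. ∎

**Lemma 4 (Realization).** Let $U$ be a finite set, $a\in U$, and $W\subseteq\mathbb R^U$ a subspace defined over $\mathbb Q$. There is a deterministic graph with all self-loops, on a vertex set $V\supseteq U$, with the following properties.

1. Restriction to $U$ is an isomorphism from $\mathcal N$ onto $W$.
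2. Every $\Delta$-confusing pair whose best vertex is not $a$ satisfies $\Delta^2\lesssim D(x,y)$.
3. Let $x,y\in[0,1]^U$, and suppose that $x_a$ exceeds every other coordinate of $x$, and every coordinate of $y$, by at least $\Delta$. Then, for any $c=O(1)$,
$$\psi(\Delta)\lesssim\max_{j\le |V|}\operatorname{dist}\big((x-c)^j-(y-c)^j,W\big).$$

*Proof.* Write $W$ as the solution set of finitely many nonzero integer equations $\sum_uh_uw_u=0$, each with $h_a\le0$. Let $L\ge2$ bound all $|h_u|$. For each $u\in U$ create $L$ positive and $L$ negative vertices, except that $a$ gets a single positive vertex. Identify $u$ with one of its positive vertices.

Form the following sets of vertices. For each $u$, take all pairs consisting of a positive and a negative vertex of $u$. For each equation, take a set containing, for every $u$, exactly $|h_u|$ vertices of $u$, with the sign of $h_u$. A vector sums to zero on all these sets exactly when, for some $w\in W$, it equals $w_u$ on the positive vertices of $u$ and $-w_u$ on the negative ones.

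Keep a subfamily whose indicator vectors form a basis of their span. A nonzero term in a nonzero maximal minor assigns to each kept set a distinct vertex inside it. Make the set the out-neighbourhood of that vertex. Every other vertex lies in some kept set, because the kept indicators span the pair indicators. Use such a set as its out-neighbourhood. This graph has all self-loops and satisfies item 1.

Item 2 follows from Lemma 3, since $a$ is the only vertex that is alone in its sign class.

For item 3, assign $(x_u,y_u)$ to the positive vertices of $u$ and $(y_u,x_u)$ to the negative ones. The resulting pair is $\Delta$-confusing with best vertex $a$, with any negative vertex of $a$ serving as $b$. Now apply Lemma 1. ∎

## B Sample Complexity Lower Bounds

### B.1 Proof of Theorem 1

**The observable moments.** We first show that
$$\|M(x)-M(y)\|\asymp D(x,y).\tag{2}$$
By (1), $\Pi_{v,x}$ is symmetric in the coordinates of $x$ within each pool of $v$. So its coefficients are polynomials in the first $K$ power sums of these pools.

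Conversely, for $j\ge1$ the coefficient of $s^it^j$ in the formal series $\ln\Pi_{v,x}$ is a polynomial in $M(x)$. It equals a nonzero constant times
$$\sum_uG_{v,u}^{i+j}x_u^j=\sum_{g>0}g^{i+j}\sum_{u:\,G_{v,u}=g}x_u^j.$$
Taking $i=0,\dots,K-1$ and solving a Vandermonde system expresses each power sum over a pool as a polynomial in $M(x)$. Both polynomial maps are Lipschitz on bounded sets, which proves (2).

**Lower bound on the divergence.** For laws $P,P'$ and any statistic $\phi$, Cauchy–Schwarz gives
$$(\mathbb E_P\phi-\mathbb E_{P'}\phi)^2\le2\big(\mathbb E_P\phi^2+\mathbb E_{P'}\phi^2\big)\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2.$$
The integral is at most $\mathrm{KL}(P,P')$. Taking for $\phi$ the coefficients of $\Pi_O$ and using (2) gives $D(x,y)^2\lesssim\sum_v\mathrm{KL}(P_{v,x},P_{v,y})$.

**Upper bound on the divergence.** The observation at $v$ can be simulated from the complete multisets of rewards of the pools of $v$: keep each reward with the probability of its pool, and merge. These multisets are independent. By data processing it therefore suffices to treat one fully observed pool, say $\{1,\dots,n\}$.

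Let $f_\zeta(R)=\exp\big(\theta(\zeta)R-\Lambda(\theta(\zeta))\big)$ be the reward density with mean $\zeta$. Listed in random order, the rewards of the pool have density
$$p_x(R)=\frac1{n!}\sum_{\pi}\prod_{i=1}^n f_{x_i}(R_{\pi(i)}),$$
where $\pi$ ranges over permutations. Put $F_x(t)=\prod_{i\le n}(t-x_i)$ and $\eta=\|F_x-F_y\|$. Newton's identities give $\eta\lesssim D(x,y)$. We show that $\mathrm{KL}(p_x,p_y)\lesssim\eta^2$. The case $\eta=0$ is trivial.

The functions $\theta$ and $\Lambda\circ\theta$ extend holomorphically to a complex neighbourhood of $[0,1]$. For a small constant $\epsilon_0>0$, uniformly over $t\in[0,1]$ and complex $\zeta$ with $|\zeta-t|\le\epsilon_0$,
$$\int\frac{|f_\zeta|^2}{f_t}=\exp\Big(\Lambda\big(2\operatorname{Re}\theta(\zeta)-\theta(t)\big)-2\operatorname{Re}\Lambda(\theta(\zeta))+\Lambda(\theta(t))\Big)\lesssim1.$$
By continuity of roots and compactness, there is a constant $c>0$ such that every monic complex polynomial of degree $n$ within $2c$ of $F_y$ has roots $\zeta_1,\dots,\zeta_n$ with $|\zeta_i-y_i|\le\epsilon_0$. For such roots, Cauchy–Schwarz over $\pi$ gives
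$$\int\frac{|p_\zeta|^2}{p_y}\le\prod_i\int\frac{|f_{\zeta_i}|^2}{f_{y_i}}\lesssim1.$$

For complex $w$ with $|w|<2c/\eta$, let $\zeta(w)$ be the roots of $F_y+w(F_x-F_y)$. A symmetric holomorphic function of the roots is holomorphic in the coefficients, so $w\mapsto p_{\zeta(w)}(R)$ is holomorphic. If $\eta\le c/2$, Cauchy's formula gives
$$p_x-p_y=\frac1{2\pi \mathrm i}\oint_{|w|=c/\eta}\frac{p_{\zeta(w)}}{w(w-1)}\,dw.$$
By Minkowski's inequality, the norm of the right side in $L^2(1/p_y)$ is $O(\eta)$. Hence $\mathrm{KL}(p_x,p_y)\le\chi^2(p_x,p_y)\lesssim\eta^2$. If $\eta>c/2$, then $\mathrm{KL}(p_x,p_y)\le\sum_i\mathrm{KL}(f_{x_i},f_{y_i})\lesssim1\lesssim\eta^2$.

**The characteristic time.** Bound the supremum over $\omega$ from above using $\omega_v\le1$, and from below using the uniform distribution. This gives $T^\star(\mu)^{-1}\asymp\inf_\lambda D(\mu,\lambda)^2$. The closure of the set of alternatives is the set in the definition of $\gamma(\mu)$, and $D$ is continuous. ∎

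### B.2 Proof of Theorem 2

**Graphs that are not separating.** Suppose that $H\mathbf 1_{\{a\}}=H\mathbf 1_S$ with $a\notin S$. The pair $(\mathbf 1_{\{a\}},\mathbf 1_S)$ is $1$-confusing and has $D=0$. So $\psi$ vanishes on $(0,1]$.

**The bound $\psi(\Delta)\gtrsim\Delta^{2d+1}$.** Let $G$ be separating, and let $(x,y)$ be $\Delta$-confusing with best vertex $a$. The interval $(x_a-\Delta,x_a)$ contains an open subinterval $J$ of length $\Delta/(K+1)$ with no coordinate of $x$ or $y$. Take a smooth $\varphi$ that equals $0$ to the left of $J$ and $1$ to the right, with $\|\varphi\|_{C^{2d+1}}\lesssim\Delta^{-(2d+1)}$.

Then $\varphi(x)=\mathbf 1_{\{a\}}$ and $\varphi(y)=\mathbf 1_S$, where $S\ne\{a\}$ because $y_b\ge y_a$ for some $b\ne a$. The integer vector $H(\mathbf 1_{\{a\}}-\mathbf 1_S)$ is nonzero. If $a\in S$ or $S=\emptyset$, this holds because the columns of $H$ are nonnegative and nonzero. Otherwise it holds because $G$ is separating. Lemma 2 now gives $1\lesssim\Delta^{-(2d+1)}D(x,y)$.

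**Existence of the exponent.** The function $\psi$ is positive, bounded and nondecreasing. It is semialgebraic by the Tarski–Seidenberg theorem. Every positive semialgebraic function on $(0,1]$ is asymptotic to $c\Delta^\kappa$ as $\Delta\downarrow0$, for some $c>0$ and rational $\kappa$ (Bochnak et al., 1998; van den Dries and Miller, 1996). Thus $\psi(\Delta)\asymp\Delta^\kappa$ on $(0,1]$, with $\kappa\le2d+1$.

**Lower bounds on the exponent.** The pair $(\Delta\mathbf 1_{\{a\}},0)$ shows that $\kappa\ge1$. If $d\ge1$, take a nonzero $w\in\mathcal N$. It is not constant, since $H\mathbf 1_V\ne0$. After scaling, $w_b-w_a=1$ for some $a,b$. For small $\Delta$, the pair
$$x=\tfrac12+\Delta\mathbf 1_{\{a\}},\qquad y=x+\Delta w$$
is $\Delta$-confusing. Lemma 1 with $c=1/2$ gives $D(x,y)\lesssim\Delta^2$, so $\kappa\ge2$.

**Sharpness.** Apply Lemma 4 with $U=\{1,\dots,6d\}$, $a=6d$, and $W$ spanned by the functions $u,u^3,\dots,u^{2d-1}$. The graph has nullity $d$. A nonconstant polynomial of degree at most $2d-1$ takes values in $\{0,\pm1\}$ at no more than $6d-3$ points. So $\mathcal N$ contains no nonzero $\{0,\pm1\}$-vector, and the graph is separating.

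For small $\rho>0$ take $x_u=\frac12+\rho u$ and $y_u=\frac12-\rho u$. The vector $(x-\frac12)^j-(y-\frac12)^j$ lies in $W$ for $j\le2d$, and is $O(\rho^{2d+1})$ for larger $j$. Hence $\psi(\rho)\lesssim\rho^{2d+1}$, and $\kappa=2d+1$. ∎

### B.3 Proof of Theorem 3: No Exponent Lies Between 2 and 3

Assume $\kappa(G)>2$. We construct $x',y'\in\mathbb R^K$ and vertices $a\ne b$ such that
$$x'-y'\in\mathcal N,\qquad x'^2-y'^2\in\mathcal N,\qquad x'_a>\max_{u\ne a}x'_u,\qquad y'_b\ge y'_a.\tag{3}$$
This suffices. For a constant $c>0$ and all small $\rho$, the pair $(\frac12+\rho x',\frac12+\rho y')$ is then $c\rho$-confusing and has $D\lesssim\rho^3$, so $\kappa(G)\ge3$.

**A limiting sign pattern.** Take a sequence $\Delta\to0$ and $\Delta$-confusing pairs $(x,y)$ with $D(x,y)=o(\Delta^2)$. Along a subsequence, the vertices $a,b$ of the definition are fixed. Translate both vectors so that $x_a=\Delta/2$. Then $x_u\le-\Delta/2$ for all $u\ne a$. Put
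$$A=x-y,\qquad B=\tfrac12(x^2-y^2)=A\,(x-A/2).$$
By Lemma 1, both vectors are within $o(\Delta^2)$ of $\mathcal N$.

Pass to a subsequence along which every $A_u/\Delta$ and every $B_u/\Delta^2$ converges in $[-\infty,\infty]$. Let $S_A$ and $S_B$ be the sets of vertices where the respective limits are nonzero, and let $S=S_A\cup S_B$. The distance to the intersection of two fixed subspaces is at most a constant times the sum of the distances to each. So there are $\hat A,\hat B\in\mathcal N$, supported in $S_A$ and $S_B$ respectively, with
$$\hat A=A+o(\Delta),\qquad\hat B=B+o(\Delta^2).$$

If $a\notin S_A$, then $B_a=o(\Delta^2)$, so $a\notin S$. Hence every $u\in S_B\setminus S_A$ eventually has $x_u-A_u/2<0$, so that $A_u$ and $B_u$ have opposite signs. Fix one late term of the sequence, and at that term set $w=\hat A-\epsilon\hat B$ with $\epsilon>0$ small. This fixed vector lies in $\mathcal N$ and has support $S$. For all late terms, $w_u$ has the sign of $A_u$ for every $u\in S$. Rescale it so that $\|w\|\le1$.

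**The repair.** Fix $\theta\in(0,1/16]$, and if $a\in S$ require also $\theta\le\frac12\lim|A_a|/\Delta$. Define
$$A'=\hat A+\theta\Delta w,\qquad m=A'-A=\theta\Delta w+o(\Delta),\qquad g=\hat B-B=o(\Delta^2).$$
For $u\in S$ and late terms, $m_u$ has the sign of $A_u$, and $|m_u|/\Delta$ is bounded away from zero. Thus $\lambda_u=A_u/A'_u$ lies in $(0,1)$, and $g_u/A'_u$ and $g_u/m_u$ are $o(\Delta)$. If $a\in S$, then $\lambda_a\ge1/2$. Set
$$x'_u=\frac{\hat B_u}{A'_u}+\frac{A'_u}2,\quad y'_u=x'_u-A'_u\quad(u\in S),\qquad\qquad x'_u=y'_u=y_u\quad(u\notin S).$$
Then $x'-y'=A'$ and $x'^2-y'^2=2\hat B$, and both lie in $\mathcal N$. For $u\in S$, direct substitution gives
$$x'_u=\lambda_ux_u+\frac{1+\lambda_u}2\,m_u+\frac{g_u}{A'_u},\qquad y'_u-y_u=-(1-\lambda_u)\Big(x_u+\frac{m_u}2-\frac{g_u}{m_u}\Big).$$
For $u\notin S$ we have $x'_u=x_u+o(\Delta)$ and $y'_u=y_u$.

Recall that $|m_u|\le\Delta/16+o(\Delta)$. The formulas for $x'$ give $x'_a\ge3\Delta/16-o(\Delta)$, and $x'_u\le\Delta/16+o(\Delta)$ for $u\ne a$. The formulas for $y'$ give $y'_a\le y_a\le y_b\le y'_b$. Any sufficiently late term therefore satisfies (3). ∎

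Together with Theorem 2, this shows that $\kappa(G)$ always lies in the set stated in Theorem 3.

### B.4 Proof of Theorem 3: Every Listed Exponent Occurs

The bandit graph has $\kappa=1$. The graph on $\mathbb Z/4\mathbb Z$ in which $v$ observes $\{v,v+1\}$ has $\mathcal N=\mathbb R\,(1,-1,1,-1)$, so it has $\kappa=2$ by Lemma 3 and Theorem 2.

Now fix a rational $\kappa\ge3$. Let $k=\lfloor\kappa\rfloor$, and choose positive integers $r,s$ with $r/s=\kappa/(k+1-\kappa)$. Then
$$k\ge3,\qquad ks\le r,\qquad\kappa=\frac{(k+1)r}{r+s}.$$
We construct a graph with $\psi(\Delta)\asymp\Delta^\kappa$. By Theorem 2, such a graph is separating.

#### B.4.1 A polynomial system

For $\xi=(\xi_0,\dots,\xi_{r-1})$, with the convention $\xi_r=0$, consider the quadratic forms
$$\xi_i^2-\xi_{i-1}\xi_{i+1},\qquad\xi_1\xi_i-\xi_0\xi_{i+1}\qquad(1\le i\le r-1).$$
Let $F(\xi)$ list their products with all monomials of degree $k-2$. Substitution shows that
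$$F(1,\sigma,\dots,\sigma^{r-1})=O(\sigma^r)\qquad(0\le\sigma\le1).\tag{4}$$

**Lemma 5.** If $\|\xi\|\asymp1$ and $F(\xi)=O(\epsilon)$ with $\epsilon$ sufficiently small, then $|\xi_0|\asymp1$ and $|\xi_s|\lesssim\epsilon^{s/r}$.

*Proof.* Some monomial of degree $k-2$ has size $\asymp1$, so all the quadratic forms are $O(\epsilon)$. Reading the first family from $i=r-1$ downwards shows that $\xi_{r-1},\dots,\xi_1$ tend to zero uniformly as $\epsilon\to0$. Hence $|\xi_0|\asymp1$. With $\sigma=\xi_1/\xi_0$, the second family gives $\xi_{i+1}=\sigma\xi_i+O(\epsilon)$. So $\xi_i=\xi_0\sigma^i+O(\epsilon)$ for all $i\le r$. The case $i=r$ gives $\sigma^r=O(\epsilon)$, and the case $i=s$ gives the claim. ∎

#### B.4.2 The graph

For $p=(p_0,\dots,p_{r-1})$ write $\ell_\xi(p)=\sum_i\xi_ip_i$. The coefficients of $\ell_\xi^k$ are nonzero integer multiples of the monomials of degree $k$ in $\xi$. So there is a rational linear map $\Phi$ on forms of degree $k$ with $\Phi(\ell_\xi^k)=F(\xi)$. Let $\mathcal P$ be the space of polynomials $P(p)$ of degree at most $k$ such that $P(0)=0$ and the part of $P$ of degree $k$ lies in $\ker\Phi$.

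Let $n=k^2+4k+1$ and $\Gamma=\{0,\dots,n-1\}^r$. Let $p^b=(rn,0,\dots,0)$, and let $p^a$ be obtained from $p^b$ by setting coordinate $s$ to one. Define
$$a=(p^a,0),\qquad b=(p^b,0),\qquad U=\Gamma^2\cup\{a,b\},$$
$$W=\big\{\big(P(p)-P(q)\big)_{(p,q)\in U}:P\in\mathcal P\big\}.$$
Let $G$ be the graph that Lemma 4 assigns to $(U,a,W)$.

We will use two facts about polynomials of bounded degree in $r$ variables.

* **(P1)** If $\Gamma_0\subseteq\Gamma$ has density greater than $j/n$, then $\max_{\Gamma_0}|P|\asymp\|P\|$ for all $P$ of degree at most $j$. Indeed, a nonzero $P$ vanishes on at most a fraction $j/n$ of $\Gamma$ (Schwartz, 1980). So the maximum is a norm, and there are finitely many sets $\Gamma_0$.
* **(P2)** $\|PP'\|\asymp\|P\|\,\|P'\|$. This follows from compactness of the unit sphere.

#### B.4.3 Hard instances

For small $\sigma>0$, take $\xi=(1,\sigma,\dots,\sigma^{r-1})$ and $\rho=\sigma^r$, and set
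$$x_{(p,q)}=\rho\,\ell_\xi(p),\qquad y_{(p,q)}=\rho\,\ell_\xi(q).$$
Then $x_a$ exceeds all the other values by at least $\rho\sigma^s=\sigma^{r+s}$. The vector $x^j-y^j$ lies in $W$ for $j<k$. By (4), it is within $O(\rho^k\sigma^r)=O(\rho^{k+1})$ of $W$ for $j=k$. For $j>k$ it is itself $O(\rho^{k+1})$. Lemma 4 gives $\psi(\sigma^{r+s})\lesssim\sigma^{r(k+1)}$, that is, $\psi(\Delta)\lesssim\Delta^\kappa$.

#### B.4.4 No instance is harder

Let $(x,y)$ be $\Delta$-confusing, and put $\eta=D(x,y)$. We must show that $\Delta\lesssim\eta^{1/\kappa}$. Define
$$\rho=\|x-y\|\in[\Delta/2,1],\qquad\epsilon=\eta/\rho^k.$$
If $\epsilon$ exceeds a fixed positive constant, then $\Delta\lesssim\eta^{1/k}\lesssim\eta^{1/\kappa}$. If the best vertex is not $a$, then $\Delta\lesssim\eta^{1/2}\lesssim\eta^{1/\kappa}$ by Lemma 4. So we assume that $\epsilon$ is sufficiently small and that $\Delta\le x_a-x_b$.

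For a centre $c=O(1)$, let $X=(x-c)/\rho$ and $Y=(y-c)/\rho$. By Lemma 1 there are $P_1,\dots,P_{k+1}\in\mathcal P$ such that
$$X_{(p,q)}^j-Y_{(p,q)}^j=P_j(p)-P_j(q)+O(\eta/\rho^j)\qquad\text{for all }(p,q)\in U.\tag{5}$$
The error is $O(\epsilon)$ for $j\le k$, and $O(\epsilon/\rho)$ for $j=k+1$. We use the same $P_1$ for every centre. Since $\|X-Y\|=1$, item 1 of Lemma 4 and (P1) give $\|P_1\|\asymp1$.

**Step 1: well-separated points.** For every real $t$ we have $\|P_1-t\|\ge\|P_1\|$. By (P1) there is a constant $c_1>0$ such that, for every $t$, at most a fraction $k/n$ of the points $p\in\Gamma$ satisfy $|P_1(p)-t|\le c_1$.

We can therefore choose $q_1,q_2\in\Gamma$ such that $0$, $\beta_1=P_1(q_1)$ and $\beta_2=P_1(q_2)$ are pairwise more than $c_1$ apart. Let $\Gamma_0$ consist of the points of $\Gamma$ at which $P_1$ is more than $c_1$ away from all three numbers. Its density is at least $1-3k/n$, which exceeds $k(k+1)/n$.

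**Step 2: the intervals share an endpoint.** Let $h_p=(x_{(p,0)}+y_{(p,0)})/(2\rho)$. Suppose that $p,q\in\Gamma$ and that $0$, $P_1(p)$ and $P_1(q)$ are pairwise more than $c_1$ apart. We claim that
$$(h_p-h_q)^2=\tfrac14\big(P_1(p)-P_1(q)\big)^2+O(\epsilon).\tag{6}$$

Take the centre $c=\rho h_q$. Let $z_1,z_2,z_3$ be the values of $X-Y$ at $(p,0)$, $(q,0)$ and $(p,q)$. Each has absolute value $\asymp1$. The corresponding midpoints $(X+Y)/2$ are $h=h_p-h_q$, zero, and some $h'$. An interval with signed length $z$ and midpoint $h$ has $X^2-Y^2=2zh$ and $X^3-Y^3=3zh^2+z^3/4$.

Subtract (5) at $(q,0)$ and at $(p,q)$ from (5) at $(p,0)$. The polynomials cancel. Since $k\ge3$, the cases $j=1,2,3$ give
$$z_1-z_2-z_3=O(\epsilon),\qquad z_1h-z_3h'=O(\epsilon),$$
$$z_1h^2-z_3h'^2+\tfrac1{12}(z_1^3-z_2^3-z_3^3)=O(\epsilon).$$
The first equation gives $z_1^3-z_2^3-z_3^3=3z_1z_2z_3+O(\epsilon)$. Eliminating $h'$ from the third then gives
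$$-\frac{z_1z_2}{z_3}\,h^2+\frac{z_1z_2z_3}4=O\big(\epsilon(1+h^2)\big).$$
So $h=O(1)$ and $h^2=z_3^2/4+O(\epsilon)$, which is (6).

Applying (6) to $q_1$ and $q_2$ gives $h_{q_2}-h_{q_1}=\iota(\beta_2-\beta_1)/2+O(\epsilon)$ for some sign $\iota\in\{\pm1\}$. For $p\in\Gamma_0$, apply (6) to the three pairs among $p,q_1,q_2$ and use the identity $2uv=u^2+v^2-(u-v)^2$. This gives
$$(h_p-h_{q_1})(h_{q_2}-h_{q_1})=\tfrac14\big(P_1(p)-\beta_1\big)(\beta_2-\beta_1)+O(\epsilon).$$
Hence $h_p-h_{q_1}=\iota\big(P_1(p)-\beta_1\big)/2+O(\epsilon)$.

From now on use the centre $c=\rho(h_{q_1}-\iota\beta_1/2)$, which is $O(1)$, and put $Q=\iota P_1$. For $p\in\Gamma_0$ we have shown that
$$\big(X_{(p,0)},Y_{(p,0)}\big)=\begin{cases}(Q(p),0)+O(\epsilon)&\text{if }\iota=1,\\ (0,Q(p))+O(\epsilon)&\text{if }\iota=-1.\end{cases}$$
In both cases $X_{(p,0)}^j-Y_{(p,0)}^j=\iota Q(p)^j+O(\epsilon)$. Compare this with (5), and apply (P1) in degree $k(k+1)$:
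$$\|Q^j-\iota P_j\|\lesssim\epsilon\quad(j\le k),\qquad\|Q^{k+1}-\iota P_{k+1}\|\lesssim\epsilon/\rho.\tag{7}$$

**Step 3: $Q$ is almost linear.** Let $\ell_\xi$ be the linear part of $Q$. Since $Q(0)=0$, every term of $Q^k-\ell_\xi^k$ has degree greater than $k$, whereas $P_k$ has no such terms. Reading (7) with $j=k$, first in degrees above $k$ and then in degree $k$, gives
$$\|Q^k-\ell_\xi^k\|\lesssim\epsilon,\qquad F(\xi)=\Phi(\ell_\xi^k)=O(\epsilon).$$
The first bound and (P2) imply $\|\xi\|\asymp1$. Next,
$$Q^k-\ell_\xi^k=(Q-\ell_\xi)\sum_{i=0}^{k-1}Q^i\ell_\xi^{k-1-i}.$$
The part of lowest degree in the sum is $k\ell_\xi^{k-1}$, so the sum has norm $\gtrsim1$. By (P2), $\|Q-\ell_\xi\|\lesssim\epsilon$.

Finally, the part of degree $k+1$ of $Q^{k+1}-\iota P_{k+1}$ is $\ell_\xi^{k+1}$, which has norm $\asymp1$. So (7) gives $1\lesssim\epsilon/\rho$, that is,
$$\rho^{k+1}\lesssim\eta.\tag{8}$$

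**Step 4: the gap.** By Step 3,
$$Q(p^b)=rn\,\xi_0+O(\epsilon),\qquad Q(p^a)=Q(p^b)+\xi_s+O(\epsilon).$$
By Lemma 5, both values have size $\asymp1$, and they differ by $O(\epsilon^{s/r})$. For $u=(p,0)\in\{a,b\}$, equations (5) and (7) give
$$X_u-Y_u=\iota Q(p)+O(\epsilon),\qquad X_u^2-Y_u^2=\iota Q(p)^2+O(\epsilon).$$
Dividing gives $X_u+Y_u=Q(p)+O(\epsilon)$, and so $X_u=\frac{1+\iota}2Q(p)+O(\epsilon)$. Therefore
$$\Delta\le\rho\,(X_a-X_b)\lesssim\rho\,\epsilon^{s/r}=\rho^{1-ks/r}\,\eta^{s/r}.$$
Since $ks\le r$, we may insert (8). The resulting power of $\eta$ is
$$\frac{1-ks/r}{k+1}+\frac sr=\frac{r+s}{(k+1)r}=\frac1\kappa.$$
Thus $\psi(\Delta)\gtrsim\Delta^\kappa$, which completes the proof of Theorem 3. ∎

## C Analysis of Algorithm 1

*Proof of Theorem 4.* Call phase $\ell$ *accurate* if $\|\hat M-M(\mu)\|\le2^{-\ell}$. In an accurate phase $\mu\in\mathcal C_\ell$, so any recommendation made in that phase is correct. The error probability is therefore at most $\sum_\ell\delta/(4\ell^2)\le\delta$.

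In an accurate phase, (2) shows that every $y\in\mathcal C_\ell$ satisfies $D(\mu,y)\le C2^{-\ell}$ for a constant $C$. Let $\ell_0$ be the first phase with $C2^{-\ell_0}<\gamma(\mu)$. Since $\gamma(\mu)\lesssim1$, Theorem 1 gives $4^{\ell_0}\asymp T^\star(\mu)$. By the definition of $\gamma(\mu)$, the algorithm stops in any accurate phase $\ell\ge\ell_0$.

Given the past, each phase is inaccurate with probability at most $1/8$. So phase $\ell_0+i$ is reached with probability at most $8^{-i}$, and
$$\mathbb E_\mu[\tau]\lesssim\sum_{\ell<\ell_0}4^\ell\ln\frac{4\ell^2}\delta+\sum_{i\ge0}8^{-i}\,4^{\ell_0+i}\ln\frac{4(\ell_0+i)^2}\delta\lesssim4^{\ell_0}\Big(\ln\frac1\delta+\ln\ell_0\Big).$$
This is the stated bound. ∎
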